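\documentclass[12pt,a4paper]{article}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\cC}{\mathcal{C}}
\title{\bf The Resolution Limit of Regression Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Repulsive priors for regression mixtures keep components apart in the Mahalanobis metric of the covariates. We determine what a given separation achieves. Consider a mixture of arbitrarily many linear regressions on $p$ Gaussian covariates, with components at least $\Delta$ apart and unknown error variances in $[v_-,v_+]$. We find the minimax sample size for locating all components of weight at least $w$, with exact exponents, as $w\to0$ and $p/\log(1/w)\to\infty$. There are three regimes. Put $\Delta_c^2=v_+-v_-$ and $\kappa=\pi/\arccos\{v_+/(v_-+\Delta^2)\}$. Up to factors $w^{o(1)}$, the sample size is $pw^{-2}+w^{-\kappa}$ for $\Delta>\sqrt2\Delta_c$, and it jumps to $pw^{-\kappa}$ for $\Delta_c<\Delta<\sqrt2\Delta_c$. For $\Delta<\Delta_c$ it is quasi-polynomial, and we give its logarithm with the exact leading constant. We also show that, for $\Delta>\Delta_c$, the repulsive $g$-prior posterior locates a number of clusters that grows as a power of the sample size.
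\end{abstract}

\noindent{\bf Key words}: Mahalanobis separation; minimax sample size; phase transition; repulsive prior

\section{Introduction}

A mixture of regressions describes a population whose subgroups respond differently to the same covariates. Interest usually centers on the subgroups themselves: how many substantial ones there are, and what their coefficients are. Repulsive priors favor components that are far apart, so that each can be read as a cluster (Petralia et al., 2012; Xie and Xu, 2020). Hayashida and Sugasawa (2025) argued that in regression the distance should be measured between predicted values, and built a repulsive $g$-prior on this idea.

The premise of that construction is that separation in the predictive metric makes components distinguishable. Its theory, which concerns the density and the posterior tail of the number of components, does not say how much separation is enough or how many observations are then needed. The answer is not evident. All the regression surfaces intersect, and a small cluster contributes only a small fraction of the responses near its own surface. Moreover, many light components can together imitate one heavy component.

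We answer the question for Gaussian covariates, with matching upper and lower bounds. Neither the number of components nor the size of their coefficients is restricted. The sample size undergoes two transitions, at separations that depend only on the range of the error variances. For equal variances $\sigma^2$ there is a single regime, in which finding all clusters of weight at least $w$ takes
\[
w^{o(1)}\Big(p\,w^{-2}+w^{-\pi/\arccos\{\sigma^2/(\sigma^2+\Delta^2)\}}\Big)
\]
observations. At a separation of one standard deviation the second exponent is exactly $3$.

In earlier work on Gaussian location mixtures, Regev and Vijayaraghavan (2017) showed that a polynomial sample size for $K$ components requires separation of order $\sqrt{\log K}$. For regression mixtures, recovery of separated coefficients has been studied mainly with little or no noise (Li and Liang, 2018; Chen et al., 2020; Diakonikolas and Kane, 2020), from a good starting value (Kwon and Caramanis, 2020), or in dimension one (Qiao et al., 2022). Cao et al.\ (2026) give polynomial-time density estimation for a common variance, and recovery of the coefficients in the noiseless case. To our knowledge, neither the exact exponent at a fixed signal-to-noise ratio nor the transitions caused by unequal variances have been identified before.

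We borrow three ideas. Residuals about a trial coefficient form a normal scale mixture, as exploited by Li and Liang (2018) and Chen et al.\ (2020), who also move towards a component in small steps. Reducing the search to a small cover is the strategy of Diakonikolas and Kane (2020); our cover uses only univariate residuals, which keeps its cost near $pw^{-2}$. Finally, the arccosine comes from the harmonic measure of a slit half-plane, which also governs the extrapolation of completely monotone functions (Brown and Grabovsky, 2024).

Section 2 defines the problem and outlines the estimator. Section 3 states the minimax theorem and its consequence for the repulsive $g$-prior. Section 4 discusses the scope of the results. All proofs are in the Supplementary Material.

\section{Resolving a Regression Mixture}

\subsection{Model settings}

Let $\phi(\cdot;s)$ be the centered normal density with variance $s$. We observe independent pairs $(x_i,y_i)$, $i=1,\dots,n$, with $x_i\sim N_p(0,\Sigma)$ and
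\[
f(y\mid x)=\int\phi(y-x^\top\beta;\sigma^2)\,dF(\beta,\sigma^2),\qquad
F=\sum_{k=1}^K\omega_k\,\delta_{(\beta_k,\sigma_k^2)} .
\]
Distances are measured by $\|b\|^2=b^\top\Sigma b=\E(x^\top b)^2$. We call $F$ \emph{$\Delta$-separated} if $\|\beta_k-\beta_l\|\ge\Delta$ for all $k\ne l$.

Fix an accuracy $\epsilon\in(0,\Delta/4)$. A finite set $B\subset\R^p$ \emph{resolves $F$ at level $w$} if its points can be assigned to distinct components so that
\begin{itemize}
\item each point is within $\epsilon$ of its component, and that component has weight at least $w/2$;
\item every component of weight at least $w$ is assigned a point.
\end{itemize}
In particular, if all weights are at least $w$, then $B$ gives the exact value of $K$ and estimates every $\beta_k$.

\subsection{Estimation procedure}

For a trial coefficient $b$, the residual $y-x^\top b$ in component $k$ is centered normal with variance $\sigma_k^2+\|\beta_k-b\|^2$. The estimator uses this fact in four steps, which are specified fully in Section S1.

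\begin{itemize}
\item (Screening)\ \ From half of the data, compute $\hS$, the average of the $x_ix_i^\top$, and a list of trial coefficients that approximates every heavy component. The length of the list does not depend on $p$.
\item (Filtering)\ \ For each trial coefficient $b$ and trial variance $t$, use the other half to estimate $\int g_{b,t}\,dF$. The filter $g_{b,t}$ is nearly one at $(b,t)$ and negligible at distance $\Delta$ or more. It is never appreciably positive outside a small set. Keep the pairs with a large estimate.
\item (Pruning)\ \ If $\Delta>\sqrt2\Delta_c$, use a cheaper filter that sees only the residual variance. Then discard each pair that is explained by another pair with a smaller error variance.
\item (Merging)\ \ Report one point from each group of nearby survivors.
\end{itemize}

\section{Theoretical Properties}

\subsection{Assumptions}

\begin{itemize}
\item[\bf A1.] The covariates are $N_p(0,\Sigma)$, with $\Sigma$ unknown and positive definite.
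\item[\bf A2.] $F$ is a $\Delta$-separated finite mixture with all $\sigma_k^2\in[v_-,v_+]$. The constants $\Delta>0$ and $0<v_-\le v_+$ are fixed and known.
\item[\bf A3.] As $w\to0$, the dimension $p=p(w)$ satisfies $p/L\to\infty$, where $L=\log(1/w)$.
\end{itemize}

Assumption A1 allows any correlation and any imbalance of scales. Assumption A2 leaves $K$, the weights and the norms of the coefficients free. Assumption A3 puts no upper limit on $p$.

\subsection{Minimax sample size}

Let $n^*$ be the least $n$ for which some estimator resolves $F$ at level $w$ with probability at least $3/4$, for all $(\Sigma,F)$ satisfying A1 and A2. Define
\[
\Delta_c=\sqrt{v_+-v_-},\qquad
\kappa=\frac{\pi}{\arccos\{v_+/(v_-+\Delta^2)\}}\quad(\Delta>\Delta_c).
\]

\begin{thm}
Under A1--A3, the following hold as $w\to0$.
\begin{itemize}
\item[(a)] If $\Delta>\sqrt2\Delta_c$, then $n^*=w^{o(1)}\,(p\,w^{-2}+w^{-\kappa})$.
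\item[(b)] If $\Delta_c<\Delta<\sqrt2\Delta_c$, then $n^*=p\,w^{-\kappa+o(1)}$.
\item[(c)] If $\Delta<\Delta_c$, then
\[
\log n^*=\{1+o(1)\}\,\frac{L\,\log(p/L)}{\log\{(\Delta_c+\Delta)/(\Delta_c-\Delta)\}} .
\]
\end{itemize}
The upper bounds in (a) and (b) hold for every $p\ge1$, without A3.
\end{thm}

In (a), the term $pw^{-2}$ is the cost of searching $\R^p$, and $w^{-\kappa}$ is the cost of telling a cluster from its neighbors. The exponent $\kappa$ always exceeds $2$. It tends to $2$ as $\Delta\to\infty$ and diverges as $\Delta\downarrow\Delta_c$.

The two thresholds have a geometric meaning. Spread many light components of variance $v_-$ over the sphere of radius $\Delta_c$ about $b$. Their residuals about $b$ have variance $v_+$, like those of a single noisy component at $b$. In high dimension these light components are about $\sqrt2\Delta_c$ apart. Separation above $\sqrt2\Delta_c$ therefore excludes this imitation. Between the thresholds it is allowed, and exposing it costs a factor $p$. Below $\Delta_c$ it can coexist with a real component at $b$, and no polynomial sample size suffices.

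\subsection{Resolution by the repulsive $g$-prior posterior}

Consider the prior of Hayashida and Sugasawa (2025) with $g=n$, and here let $\hS=X^\top X/n$ use the whole sample. Given $K$, the weights are symmetric Dirichlet with parameter $\alpha\in(0,1]$, and the component parameters have density
\[
\frac1{Z_K}\,\min_{k<l}G\big\{(\beta_k-\beta_l)^\top\hS(\beta_k-\beta_l)\big\}
\prod_{k=1}^K N_p(\beta_k;0,\sigma_k^2\hS^{-1})\,p_\sigma(\sigma_k^2).
\]
Here $G(t)=t/(t+g_0)$ with $g_0\ge0$, and the minimum is $1$ when $K=1$. The density $p_\sigma$ is positive and continuous on $[v_-,v_+]$, and is a point mass if $v_-=v_+$. The prior on $K\ge1$ is proportional to $Z_K\lambda^K/K!$. The metric is the one used in the proof of their Theorem 4; their main text displays the inverse matrix.

\begin{thm}
Assume A1 and A2 with $\Delta>\Delta_c$, and fix $\zeta,\epsilon>0$. Let the true mixture have $K$ components $(\omega_k,\beta_k,\sigma_k^2)$ with $\min_k\omega_k\ge w$ and $\max_k\|\beta_k\|^2\le p\log n$. Put $B_k=\{(\beta,\sigma^2):\|\beta-\beta_k\|\le\epsilon,\ |\sigma^2-\sigma_k^2|\le\epsilon\}$. If $w\to0$ and $n\ge p^3Kw^{-\kappa-\zeta}$, then
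\[
\Pi\big\{F:\ F(B_k)\ge(1-\epsilon)\,\omega_k\ \text{for all }k\ \big|\ \text{data}\big\}\to1
\]
in probability.
\end{thm}

For fixed $p$ and comparable weights, the posterior thus locates $n^{a}$ clusters simultaneously for any $a<1/(1+\kappa)$. The case $g_0=0$ is included, so it is the separation of the true components that gives this conclusion.

\section{Concluding Remarks}

Theorem 1 gives a scale for predictive separation. The error variance sets the exponent, and the spread of the error variances sets two critical distances. In the worst case, separating the coefficients by less than $\sqrt{v_+-v_-}$ does not make small clusters recoverable from polynomially many observations, by any method.

The lower bounds use mixtures with many light components, so a known bound on $K$ could reduce $n^*$. At the two critical separations we have only the bounds implied by monotonicity in $\Delta$. The estimator is not claimed to be computationally efficient, and the sample size in Theorem 2 is not claimed to be optimal. Models with an intercept or non-Gaussian covariates are not covered.

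\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Brown, H. J. and Y. Grabovsky (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
\item Cao, Y., H. Qi and H. Wang (2026). Learning mixtures of linear regressions in polynomial time. arXiv:2612.50967.
\item Chen, S., J. Li and Z. Song (2020). Learning mixtures of linear regressions in subexponential time via Fourier moments. \emph{STOC}.
\item Diakonikolas, I. and D. M. Kane (2020). Small covers for near-zero sets of polynomials and learning latent variable models. \emph{FOCS}.
\item Gradshteyn, I. S. and I. M. Ryzhik (2007). \emph{Table of Integrals, Series, and Products}, 7th ed. Academic Press.
\item Hayashida, Y. and S. Sugasawa (2025). Repulsive $g$-priors for regression mixtures. arXiv:2512.16276.
\item Kwon, J. and C. Caramanis (2020). EM converges for a mixture of many linear regressions. \emph{AISTATS}.
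\item Li, Y. and Y. Liang (2018). Learning mixtures of linear regressions with nearly optimal complexity. \emph{COLT}.
\item Petralia, F., V. Rao and D. B. Dunson (2012). Repulsive mixtures. \emph{NeurIPS}.
\item Qiao, M., G. Guruganesh, A. S. Rawat, A. Dubey and M. Zaheer (2022). A Fourier approach to mixture learning. \emph{NeurIPS}.
\item Regev, O. and A. Vijayaraghavan (2017). On learning mixtures of well-separated Gaussians. \emph{FOCS}.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Xie, F. and Y. Xu (2020). Bayesian repulsive Gaussian mixture model. \emph{J. Amer. Statist. Assoc.} 115, 187--203.
\end{list}}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

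\section*{Notations}

Put $\eta=L^{-2}$ and $\rho=L^{-3}$, and let $Z$ be standard normal. Constants $c,C>0$ may change between lines and depend only on quantities fixed before $w\to0$. Inequalities are asserted for small $w$. All $o(\cdot)$ terms are uniform in $\Sigma$, $F$ and the trial parameters. For a signed measure, $\|\mu\|$ is its total variation.

Let $T_D$ be the Chebyshev polynomial of degree $D$. For $J=[q_1,q_2]$ with $0<q_1<q_2$, put
\[
\ell_J(q)=\frac{q_1+q_2-2q}{q_2-q_1},\qquad
\gamma(J)=\log\frac{\sqrt{q_2}+\sqrt{q_1}}{\sqrt{q_2}-\sqrt{q_1}} .
\]
Then $\ell_J(J)=[-1,1]$ and $T_D(\ell_J(0))=\cosh\{D\gamma(J)\}$. For $\Delta<\Delta_c$, write $\gamma_*=\gamma([\Delta^2,\Delta_c^2])$.

We use three standard facts. For the first two, see Vershynin (2018, Chapters 2, 4 and 8).
\begin{itemize}
\item[(F1)] For $n\ge p$ observations with empirical law $P_n$, both $\|\Sigma^{-1/2}\hS\Sigma^{-1/2}-I\|_{\rm op}$ and the supremum of $|P_n-P|$ over half-spaces of $\R^{p+1}$ have mean at most $C\sqrt{p/n}$.
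\item[(F2)] If $pU\sim\chi^2_p$, then $P(|U-1|>t)\le2e^{-pt^2/8}$ for $0<t\le1$, and $\E|U-1|^{2k}\le(Ck/p)^k$ for $1\le k\le p$.
\item[(F3)] The median of $k$ independent averages, each of $m$ independent copies of a variable with variance at most $V^2$, is within $2V/\sqrt m$ of the mean with probability at least $1-e^{-k/8}$. This follows from the inequalities of Chebyshev and Hoeffding.
\end{itemize}

\section{Proof of Theorem 1: Upper Bounds}

The proof rests on three lemmas. The first constructs the list of trial coefficients and does not use separation.

\begin{lem}\label{screen}
Fix $\zeta\in(0,1)$. From $n\ge pw^{-2-\zeta}$ observations one can construct a set $\cC\subset\R^p$ with $\log|\cC|\le e^{3\sqrt L}$ such that, with probability tending to one,
\begin{equation}\label{cov}
(1-w)\Sigma\preceq\hS\preceq(1+w)\Sigma
\end{equation}
and every $\beta_k$ with $\omega_k\ge w/L$ is within $\rho$ of $\cC$.
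\end{lem}

\begin{proof}
In this proof $|\cdot|$ and $\langle\cdot,\cdot\rangle$, applied to vectors, refer to the metric $\hS$. Put $\delta=w^{1+\zeta/3}$. By (F1), with probability tending to one, $(1-\delta)\Sigma\preceq\hS\preceq(1+\delta)\Sigma$ and $|P_n-P|\le\delta/L$ on all half-spaces. We work on this event. Define
\[
M=\sum_k\omega_ke^{-\sigma_k^2/2}\delta_{\beta_k},\qquad
\Phi_M(b)=\int e^{-|\beta-b|^2/2}\,dM(\beta).
\]

\emph{Step 1: estimating $\Phi_M$ uniformly.}
Let $S=12L$, $W(r)=P(|r+\sqrt SZ|\le2S)$ and $\psi(r)=W(r)\cos r$. For $s\le S$,
\[
|\E\psi(\sqrt sZ)-e^{-s/2}|\le P(\sqrt{2S}\,|Z|>2S)\le2e^{-S}.
\]
The Fourier transform of $W$ is bounded by $4Se^{-St^2/2}$, so for $s\ge S$,
\[
|\E\psi(\sqrt sZ)|\le\frac{2S}\pi\int e^{-S\{t^2+(1+t)^2\}/2}dt\le2\sqrt S\,e^{-S/4}.
\]
Hence $|\E\psi(\sqrt sZ)-e^{-s/2}|\le\delta$ for all $s>0$. Also $\int|\psi'|\le4S+2$, so integration by parts gives $|(P_n-P)\psi(y-x^\top b)|\le C\delta$ for all $b$. Replacing $\Sigma$ by $\hS$ changes $e^{-\|\beta-b\|^2/2}$ by at most $C\delta$. Therefore $\sup_b|P_n\psi(y-x^\top b)-\Phi_M(b)|\le C\delta$.

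The Gaussian kernel is an inner product of unit vectors in a Hilbert space. Sampling $m=\lceil w^{-4}\rceil$ atoms from $M$ (Maurey's argument) thus gives a measure that approximates $\Phi_M$ uniformly within $m^{-1/2}\le\delta$. Among positive measures with at most $m$ atoms and mass at most one, choose $\widehat M$ to minimize $\sup_b|P_n\psi(y-x^\top b)-\Phi_{\widehat M}(b)|$ up to $\delta$. Restricting to rational atoms and weights makes the choice measurable. Then
\begin{equation}\label{fit}
\sup_b|\Phi_M(b)-\Phi_{\widehat M}(b)|\le C\delta .
\end{equation}

\emph{Step 2: the list.}
Let $A$ be the support of $\widehat M$ and $\nu=e^{-\sqrt L}/25$. Let $\cC$ consist of all points reachable from a point of $A$ by at most $\lceil100e^{2\sqrt L}\rceil$ moves $b\mapsto b\pm\nu(z-b)$ with $z\in A$. There are at most $2m$ choices per move, so $\log|\cC|\le e^{3\sqrt L}$.

Let $\beta_*$ be a coefficient of weight at least $w/L$. By (\ref{fit}), $\Phi_{\widehat M}(\beta_*)\ge w^2$, so some point of $A$ is within $2\sqrt L$ of $\beta_*$. It now suffices to show that whenever $\rho/2<|\beta_*-b|\le2\sqrt L$, some move reduces $|\beta_*-b|^2$ by at least $Le^{-2\sqrt L}/25$.

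\emph{Step 3: a good move.}
Put $D=\lceil\sqrt L\rceil$ and $\xi=(\beta_*-b)/(2D^2)$. Then $|\xi|\le1/D$ and $\rho^2/(8D^2)\le\langle\xi,\beta_*-b\rangle\le2$. Consider the nonnegative function
\begin{align*}
\Psi(\beta)&=e^{-|\beta-\beta_*|^2/2}\big(e^{\langle\xi,\beta-b\rangle}-1\big)^{2D}\\
&=\sum_{j=0}^{2D}(-1)^j\binom{2D}{j}e^{j\langle\xi,\beta_*-b\rangle+j^2|\xi|^2/2}\,e^{-|\beta-\beta_*-j\xi|^2/2}.
\end{align*}
The absolute values of the coefficients sum to at most $4^De^{4D+2}$. By (\ref{fit}),
\[
\int\Psi\,d\widehat M\ \ge\ \frac{cw}{L}\Big(\frac{\rho^2}{8D^2}\Big)^{2D}-C\delta\,4^De^{4D+2}\ \ge\ w^2,
\]
since the first term is $w^{1+o(1)}$ and the second is $w^{1+\zeta/3+o(1)}$. So $\Psi(z)\ge w^2$ for some $z\in A$.

With $t=|z-\beta_*|$ we have $\Psi(z)\le\exp(-t^2/2+2t+4D)$. Hence $t\le3\sqrt L$ and $|z-b|\le5\sqrt L$. Also $|e^{\langle\xi,z-b\rangle}-1|\ge w^{1/D}\ge e^{-\sqrt L}$. This gives $|\langle\xi,z-b\rangle|\ge e^{-\sqrt L}/2$, and so $|\langle\beta_*-b,z-b\rangle|\ge Le^{-\sqrt L}$. With the right sign, the move reduces the squared distance by at least $2\nu Le^{-\sqrt L}-25L\nu^2=Le^{-2\sqrt L}/25$.
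\end{proof}

From now on we condition on the data used in Lemma \ref{screen} and assume its conclusions. For a trial coefficient $b$, define three functions of $(\beta,\sigma^2)$:
\[
q=\|\beta-b\|^2,\qquad s=\sigma^2+q,\qquad
\tilde q=(\beta-b)^\top\Sigma\hS^{-1}\Sigma(\beta-b).
\]
By (\ref{cov}), $|\tilde q-q|\le2wq$. The second lemma describes functionals of $F$ that have unbiased estimates.

\begin{lem}\label{unbiased}
Let $g=\sum_{j=0}^d\tilde q^{\,j}\int e^{-us}\mu_j(du)$, where $d\le p/2+1$ and the $\mu_j$ are finite signed measures on $[1,\infty)$. There is a function of two new observations, not involving $\Sigma$ or $F$, with mean $\int g\,dF$ and $L^2$ norm at most
\[
V(g)=\|\mu_0\|+\sum_{j=1}^d(16jp)^{j/2}\int u^{-j}|\mu_j|(du).
\]
\end{lem}

\begin{proof}
From $(x,y)$ and an independent covariate $x'$, form $z=x+ix'$ and the statistic
\begin{equation}\label{stat}
{\rm Re}\sum_{j=0}^d(-z^\top\hS^{-1}z)^j\int(2u)^{-j}e^{i\sqrt{2u}\,(y-x^\top b)}\mu_j(du).
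\end{equation}
The law of $z$ is invariant under multiplication by $e^{it}$, so $\E P(a+z)=P(a)$ for every polynomial $P$. Completing the square gives $\E\{P(z)e^{i\xi^\top x}\}=P(i\Sigma\xi)e^{-\xi^\top\Sigma\xi/2}$. Taking $\xi=\sqrt{2u}(\beta-b)$ shows that, given the component, (\ref{stat}) has mean $g(\beta,\sigma^2)$.

By (\ref{cov}), $z^\top\hS^{-1}z=\sum_l\lambda_lz_l^2$ with $0<\lambda_l\le2$, where the $z_l$ are independent complex normals with $\E|z_l|^{2k}=2^kk!$. Distinct monomials in the $z_l$ are orthogonal. Hence
\[
\E|z^\top\hS^{-1}z|^{2j}\le16^j(j!)^2\sum_{a_1+\dots+a_p=j}\ \prod_l\binom{2a_l}{a_l}
=64^j\,j!\prod_{k=0}^{j-1}\Big(\frac p2+k\Big)\le(64jp)^j .
\]
The equality holds because the sum is the coefficient of $t^j$ in $(1-4t)^{-p/2}$. The triangle inequality finishes the proof.
\end{proof}

The third lemma constructs the filters. For $t\in[v_-,v_+]$, call $g_{b,t}$ a \emph{filter with window $E_{b,t}$} if it has the form in Lemma \ref{unbiased} and, on $\R^p\times[v_-,v_+]$,
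\begin{itemize}
\item[(P1)] $g_{b,t}\le\{1+o(1)\}1_{E_{b,t}}+o(w)$ everywhere;
\item[(P2)] $g_{b,t}=1+o(1)$ if $q\le\rho^2$ and $|\sigma^2-t|\le\rho$;
\item[(P3)] $|g_{b,t}|=o(w)$ if $q\ge(\Delta-\rho)^2$.
\end{itemize}

\begin{lem}\label{filter}
Fix $\zeta>0$.
\begin{itemize}
\item[(i)] If $\Delta>\Delta_c$ and $d\in\{0,1\}$, there are filters with window $\{|s-t|\le2\eta,\ d\cdot q\le2\eta^2\}$ and $(V/w)^2\le p^dw^{-\kappa-\zeta}$.
\item[(ii)] If $\Delta<\Delta_c$ and A3 holds, there are filters with window $\{q\le2\eta^2\}$ and $2\log(V/w)\le(1+\zeta)\gamma_*^{-1}L\log(p/L)$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Fix $a\in(v_+,v_-+\Delta^2)$ such that $\theta_0=\arccos(v_+/a)$ satisfies $\pi/\theta_0<\kappa+\zeta$. Put $\tau=(L+10\log L)/\theta_0$ and define the continuous function
\[
h(s)=\frac{\sinh\tau\theta}{\tau\sin\theta}\quad(s=a\cos\theta,\ 0<\theta<\pi/2),\qquad
h(s)=\frac{\sin\tau r}{\tau\sinh r}\quad(s=a\cosh r),
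\]
with $h(a)=1$. Then $h>0$ on $(0,a]$ and $|h|\le1$ on $[a,\infty)$. For $t\le v_+$ we have $h(t)\ge\sinh(\tau\theta_0)/\tau\ge cL^9/w$. On $(0,(v_++a)/2]$ we have $|(\log h)'|\le C\tau$.

Let $\mathsf K_\nu$ be the modified Bessel function of the second kind. Its Laplace transform (Gradshteyn and Ryzhik, 2007, 6.611.3) gives
\[
h(s)=\frac{\sinh\pi\tau}{\pi\tau}\int_0^\infty e^{-us/a}\,\mathsf K_{i\tau}(u)\,du,\qquad s>0 .
\]
In $\mathsf K_{i\tau}(u)=\frac12\int_\R e^{-u\cosh r+i\tau r}dr$, shift the contour by $i\varphi$ with $\varphi=\pi/2-1/\tau$. This yields $|\mathsf K_{i\tau}(u)|\le e^{-\tau\varphi}\mathsf K_0(u\cos\varphi)$. Since $\int_0^\infty\mathsf K_0=\pi/2$, the function $h$ is the Laplace transform of a signed measure of total variation at most $Ce^{\pi\tau/2}$.

Now set
\[
g_{b,t}=\Big\{1-\frac{(1-e^{t-s})^2}{\eta^2}-d\,\frac{\tilde q}{\eta^2}\Big\}\,e^{t-s}\,\frac{h(s)}{h(t)} .
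\]
The factor $e^{-s}$ moves the measures to $[1,\infty)$. We obtain $V\le Cp^{d/2}\eta^{-2}e^{\pi\tau/2}/h(t)\le p^{d/2}we^{\pi\tau/2}$, which gives the stated bound.

If $s\ge a$, then $|g_{b,t}|\le C\eta^{-2}/h(t)=o(w)$, using $\tilde q\le2s$. This proves (P3). If $s<a$, then $g_{b,t}$ has the sign of the expression in braces, which is positive only inside the window. There $g_{b,t}\le e^{C\tau\eta}=1+o(1)$, proving (P1). Property (P2) holds because $\rho/\eta\to0$ and $\tau\rho\to0$.

(ii) Fix $J=[q_1,q_2]$ with $0<q_1<\Delta^2$, $q_2>\Delta_c^2$ and $1/\gamma(J)<(1+\zeta)/\gamma_*$. Fix $v_+<a_1<a_2<v_-+q_2$. Let $D=\lceil(L+10\log L)/\gamma(J)\rceil$ and $m=\lceil C_1L\rceil$, with $C_1$ a large constant. Set $g_{b,t}=P(\tilde q)H(s)$, where
\[
P(q)=\Big(1-\frac q{\eta^2}\Big)\frac{T_D(\ell_J(q))}{T_D(\ell_J(0))},\qquad
H(s)=\Pr\{{\rm Bin}(m,e^{-s})\ge me^{-a_1}\}.
\]
Chernoff's bound gives $H=1-o(1)$ for $s\le(v_++a_1)/2$, and $H(s)\le e^{-cms}$ for $s\ge a_2$, with $c$ independent of $C_1$. When $s<a_2$ we have $\tilde q\le q_2$. There are therefore three cases.
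\begin{itemize}
\item If $s\ge a_2$, then $|P(\tilde q)|\le e^{CLs}$, so $|g_{b,t}|\le w^2$ for large $C_1$.
\item If $s<a_2$ and $\tilde q\in J$, then $|g_{b,t}|\le C\eta^{-2}e^{-D\gamma(J)}=o(w)$.
\item If $s<a_2$ and $\tilde q<q_1$, the Chebyshev ratio lies in $(0,1]$. So $g_{b,t}\le1$, and $g_{b,t}\le0$ unless $\tilde q<\eta^2$.
\end{itemize}
These give (P1) and (P3). The ratio has logarithmic derivative $O(D)$ near zero, which gives (P2).

The absolute values of the coefficients of $P$ sum to $e^{O(L)}$. The function $H$ is a combination of exponentials $e^{-us}$ with $u\ge me^{-a_1}\ge L$, whose absolute coefficients sum to at most $3^m$. Hence $V\le e^{O(L)}(Cp/L)^{(D+1)/2}$. The bound follows because $\log(p/L)\to\infty$.
\end{proof}

We now prove the upper bounds. Use the filters of Lemma \ref{filter}(i) with $d=0$ for part (a), those with $d=1$ for part (b), and those of Lemma \ref{filter}(ii) for part (c). Let $b$ range over $\cC$, and $t$ over a grid of mesh $\rho$ in $[v_-,v_+]$. Apply (F3) with $k=\lceil e^{4\sqrt L}\rceil$, and let $V$ denote the upper bound from Lemma \ref{filter}. Then $(V/w)^2e^{5\sqrt L}$ new observations give estimates $\widehat T(b,t)$ that are all within $w/L$ of $\int g_{b,t}\,dF$, with probability tending to one. Since $\zeta$ is arbitrary and $\kappa>2$, the total sample size is as claimed in each part.

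Say that $(b,t)$ \emph{matches} component $k$ if $\|b-\beta_k\|\le\rho$ and $|t-\sigma_k^2|\le\rho$. Every component of weight at least $w/L$ is matched by some pair. By (P1)--(P3) and separation,
\begin{align}
\widehat T(b,t)&\le\{1+o(1)\}F(E_{b,t})+o(w)&&\text{for all }(b,t),\label{sound}\\
\widehat T(b,t)&=\{1+o(1)\}\,\omega_k+o(w)&&\text{if $(b,t)$ matches }k.\label{complete}
\end{align}
It suffices to keep a set of pairs with two properties. First, every component of weight at least $w$ is matched by a kept pair. Second, every kept $b$ is within $o(1)$ of a component of weight at least $w/2$. A maximal subset of the kept $b$ that is $\Delta/2$-separated in the metric $\hS$ then resolves $F$.

Call a pair \emph{strong} if $\widehat T\ge3w/4$. By (\ref{sound}), a strong pair has $F(E_{b,t})\ge0.7w$.

\medskip\noindent\emph{Parts (b) and (c).} Keep all strong pairs. The first property follows from (\ref{complete}). The window lies within $\sqrt2\eta$ of $b$ and so contains at most one component, which gives the second.

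\medskip\noindent\emph{Part (a).} Fix $r$ with $\Delta_c^2<r^2<\Delta^2/2$. If $N$ points in a ball of radius $r$ are $\Delta$-separated, summing their squared distances gives $N(N-1)\Delta^2\le2N^2r^2$. Thus $N\le N_0=\Delta^2/(\Delta^2-2r^2)$, which is Rankin's bound. A window has $q\le\Delta_c^2+2\eta\le r^2$, so it contains at most $N_0$ components.

Call a pair \emph{visible} if $\widehat T\ge w/(2N_0)$. Keep a strong pair $(b,t)$ unless there is a visible pair $(b',t')$ with
\begin{equation}\label{prune}
t'\le t-3\eta\qquad\text{and}\qquad t'+(b-b')^\top\hS(b-b')\le t+4\eta .
\end{equation}

For the first property, let $(b,t)$ match a component $k$ with $\omega_k\ge w$. It is strong. Suppose that a visible pair satisfies (\ref{prune}). By (\ref{sound}) its window contains a component $l$, so $\sigma_l^2+\|\beta_l-b'\|^2\le t'+2\eta$. By (\ref{cov}), $\|b-b'\|^2\le t-t'+5\eta$. Hence
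\[
\|\beta_l-b\|^2\le2\|\beta_l-b'\|^2+2\|b'-b\|^2\le2(t-\sigma_l^2+7\eta)\le2\Delta_c^2+14\eta .
\]
Since $2\Delta_c^2<\Delta^2$, separation forces $l=k$. Then $\sigma_k^2\le t'+2\eta\le t-\eta$, contradicting $|t-\sigma_k^2|\le\rho$. So $(b,t)$ is kept.

For the second property, let $(b,t)$ be kept. Its window contains a component $l$ of weight at least $0.7w/N_0$. A pair $(b',t')$ matching $l$ is visible by (\ref{complete}). It satisfies the second inequality in (\ref{prune}), because $\sigma_l^2+\|\beta_l-b\|^2\le t+2\eta$. So the first inequality fails, which gives $\sigma_l^2\ge t-4\eta$ and $\|\beta_l-b\|^2\le6\eta$. Every other component then has $s\ge v_-+(\Delta-\sqrt{6\eta})^2>v_++2\eta$ and lies outside the window. Hence $\omega_l\ge0.7w$. This completes the upper bounds. \qed

\section{Proof of Theorem 1: Lower Bounds}

Take $\Sigma=I$ and put $U=\|x\|^2/p$. The \emph{cloud} $(\sigma^2,q)$ is the mixing distribution with error variance $\sigma^2\in[v_-,v_+]$ and $\beta\sim N_p(0,qI/p)$. Under it, $y$ given $x$ has density $\phi(y;\sigma^2+Uq)$. Fix $q_1>\Delta^2$, and call a cloud \emph{far} if $q\ge q_1$. For a function $R$ on $\R$, write $\|R\|_*=\sup_y(1+y^2)|R(y)|$.

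\subsection{Preliminary lemmas}

Clouds are not finite mixtures, so we \emph{discretize} them. Given a mixture of clouds and at most one atom, replace its cloud part by $N=\lceil100n^2/w\rceil$ independent draws from that part, with equal weights. These weights are below $w/2$. The chance that two of the $n$ observations use the same draw is at most $n^2/N=o(1)$. Hence the law of the sample, averaged over the draws, is within $o(1)$ in total variation of the law before discretization.

\begin{lem}\label{two}
Let $d=0$, or let $d=1$ and $\Delta<\sqrt2\Delta_c$. Let $M$ be a signed measure on far clouds with $\|M\|\le1/(4w)$, and put
\[
R_U(y)=\phi(y;v_+)-d\,\phi(y;v_-+U\Delta_c^2)-\int\phi(y;\sigma^2+Uq)\,M(d\sigma^2,dq).
\]
Suppose that $w\|R_U\|_*\le r(U)$ for $|U-1|\le c_0$, where $c_0\in(0,1/2]$ is fixed. Then, under A3, $n^*\ge c\min\{1/\E r(U)^2,\ e^{cp}\}$.
\end{lem}

\begin{proof}
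Let $Q$ mix the clouds $(v_+,q)$ with density proportional to $q^{-3/2}$ on $[q_1,\infty)$. Considering $q$ of order $1+y^2$ shows that its conditional density satisfies $f_Q(y)\ge c/(1+y^2)$ for $|U-1|\le c_0$. Identify the positive and negative parts $M^\pm$ with the corresponding mixtures of clouds. Define
\[
F_1=w\,\delta_{(0,v_+)}+wM^-+a_1Q,\qquad
F_0=wd\cdot{\rm cloud}(v_-,\Delta_c^2)+wM^++a_0Q,
\]
where $a_0,a_1\ge1/2$ make the total masses one.

The conditional densities satisfy $f_1-f_0=wR_U+(a_1-a_0)f_Q$. For $|U-1|\le c_0$, integrating over $y$ gives $|a_1-a_0|\le\pi r(U)$, and so $|f_1-f_0|\le Cr(U)f_Q$. Since $f_0+f_1\ge f_Q$, the squared Hellinger distance for one observation satisfies
\[
\mathcal H^2\le\E\int\frac{(f_1-f_0)^2}{f_0+f_1}\,dy\le C\,\E r(U)^2+4e^{-pc_0^2/8}.
\]

Discretize both mixtures. Two draws, or a draw and the atom, differ by a vector $N_p(0,q'I/p)$. In each case $q'$ is at least a fixed constant greater than $\Delta^2$; for $d=1$ this uses $2\Delta_c^2>\Delta^2$. By (F2), separation fails with probability at most $2(N+1)^2e^{-cp}$. By A3 this is $o(1)$ when $n\le e^{c'p}$ for a small $c'>0$.

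A set resolving the discretized $F_0$ is empty, and one resolving the discretized $F_1$ is not. An estimator with success probability $3/4$ thus forces the two sample laws to be at total variation distance at least $1/2-o(1)$. That distance is at most $\sqrt n\,\mathcal H$.
\end{proof}

We build $M$ from two extrapolation formulas. Both use the holomorphic extension $\phi(y;z)=(2\pi z)^{-1/2}e^{-y^2/(2z)}$ to ${\rm Re}\,z>0$. On any region $\{{\rm Re}\,z\ge c,\ |\arg z|\le\vartheta\}$ with $\vartheta<\pi/2$,
\begin{equation}\label{sector}
\|\phi(\cdot;z)\|_*+\|\partial_z\phi(\cdot;z)\|_*\le C(1+|z|).
\end{equation}
Indeed $|\phi(y;z)|\le C|z|^{-1/2}e^{-cy^2/|z|}$ there, and Cauchy's estimate on a slightly larger region handles the derivative.

The first formula changes the radius of a cloud while holding $s=\sigma^2+q$ fixed.

\begin{lem}\label{cheb}
Fix $J=[q_1,q_2]$ and a compact range of positive $s$. For $D\ge1$ and $q_*\in[0,q_1]$ there are nodes $q^{(0)},\dots,q^{(D)}\in J$ and real weights $\lambda_j$ with $\sum_j|\lambda_j|\le e^{D\gamma(J)}$ such that, for $|U-1|\le c_0$,
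\[
\Big\|\phi(\cdot;s+(U-1)q_*)-\sum_j\lambda_j\,\phi(\cdot;s+(U-1)q^{(j)})\Big\|_*\le(C|U-1|)^{D+1}.
\]
The constants $c_0$ and $C$ do not depend on $D$, $s$ or $q_*$.
\end{lem}

\begin{proof}
Take the $D+1$ points of $J$ where $T_D\circ\ell_J=\pm1$, with the Lagrange weights for evaluation at $q_*$. The weights alternate in sign, so $\sum_j|\lambda_j|=T_D(\ell_J(q_*))\le e^{D\gamma(J)}$. Expand $\phi(y;s+z)$ in $z$ to degree $D$, with $z=(U-1)q$. The polynomial part is reproduced exactly. By (\ref{sector}) and Cauchy's estimate on $|z|=s/2$, the remainder has norm at most $C(2|z|/s)^{D+1}$ for $|z|\le s/4$. Sum the remainders and absorb $e^{D\gamma(J)}$ into $C^{D+1}$.
\end{proof}

The second formula, of Carleman's type, represents a small variance by larger ones.

\begin{lem}\label{carleman}
Fix $a>v_+$, $\theta_0=\arccos(v_+/a)$ and $\vartheta\in(\theta_0,\pi/2)$. For each $\tau>0$ there is a real signed measure $m$ on $[a,\infty)$, with $\|m\|\le Ce^{\tau\theta_0}$, that has the following property. Let $f$ be holomorphic near $\Omega=\{{\rm Re}\,z\ge a\cos\vartheta,\ |\arg z|\le\vartheta\}$ and real on the real axis, with $|f(z)|\le A(1+|z|)$ on $\Omega$. Then
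\[
\Big|f(v_+)-\int f\,dm\Big|\le CA\,e^{-\tau(\vartheta-\theta_0)}.
\]
\end{lem}

\begin{proof}
The map $\theta\mapsto a\cos\theta$ sends the strip $0\le{\rm Re}\,\theta\le\vartheta$ into $\Omega$, and its left edge onto $[a,\infty)$. Cauchy's formula on the strip gives
\[
f(v_+)=\frac1{2\pi i}\oint f(a\cos\theta)\,\frac{e^{-\tau(\theta-\theta_0)+(\theta-\theta_0)^2}}{\theta-\theta_0}\,d\theta .
\]
The integral converges because the factor $e^{-({\rm Im}\,\theta)^2}$ dominates the growth of $f$. The right edge contributes at most $CAe^{-\tau(\vartheta-\theta_0)}$. The left edge is the integral of $f$ against a complex measure on $[a,\infty)$ of total variation at most $Ce^{\tau\theta_0}$. Let $m$ be its real part.
\end{proof}

\subsection{Proofs of the bounds}

\noindent\emph{Part (c).} Take $\Delta^2<q_1<\Delta_c^2$, $J=[q_1,\Delta_c^2]$ and $D=\lfloor(L-\log4)/\gamma(J)\rfloor$. Apply Lemma \ref{cheb} with $s=v_+$ and $q_*=0$. Let $M$ give weight $\lambda_j$ to the far cloud $(v_+-q^{(j)},q^{(j)})$, whose error variance lies in $[v_-,v_+]$. Lemma \ref{two} applies with $d=0$ and $r(U)=(C|U-1|)^{D+1}$. By (F2), $\E r(U)^2\le(CL/p)^{D+1}$. Since $L\log(p/L)=o(p)$,
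\[
\log n^*\ge\{1-o(1)\}\,L\log(p/L)/\gamma(J).
\]
Letting $q_1\downarrow\Delta^2$ proves the bound.

\medskip\noindent\emph{The term $w^{-\kappa}$ in (a), and part (b).} Take $d=0$ for (a) and $d=1$ for (b). Fix $a>v_-+q_1$, $\vartheta\in(\theta_0,\pi/2)$ and $J=[q_1,a-v_-]$. Fix $\zeta\in(0,1/\gamma(J))$ and put
\[
D=\lceil\zeta L\rceil,\qquad\tau=\{L-D\gamma(J)-C_2\}/\theta_0,
\]
with $C_2$ a large constant. Let $m$ be the measure in Lemma \ref{carleman}. Define
\[
f_\pm(z)=\phi\big(y;\,v_\pm+U(z-v_\pm)\big),\qquad f=f_+-d\,f_- .
\]
Then $f(v_+)=\phi(y;v_+)-d\,\phi(y;v_-+U\Delta_c^2)$. The variance arguments of $f_+$ and $f_-$ differ by $(1-U)\Delta_c^2$. For $|U-1|\le c_0$ with $c_0$ small, (\ref{sector}) therefore gives, on $\Omega$,
\[
|f(z)|\le C\,|U-1|^d\,(1+|z|)/(1+y^2).
\]

Next we express $f(s)$, for $s\ge a$, through far clouds.
\begin{itemize}
\item $f_-(s)$ is the density of the far cloud $(v_-,s-v_-)$.
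\item If $s\ge v_++q_1$, then $f_+(s)$ is the density of the far cloud $(v_+,s-v_+)$.
\item If $a\le s<v_++q_1$, write $f_+(s)=\phi(y;s+(U-1)q_*)$ with $q_*=s-v_+\in[0,q_1]$. Lemma \ref{cheb} approximates it by the far clouds $(s-q^{(j)},q^{(j)})$. Their error variances lie in $[v_-,v_+]$ by the choice of $J$.
\end{itemize}
Integrate these combinations against $m$ to obtain $M$. For large $C_2$ we have $\|M\|\le2e^{D\gamma(J)}\|m\|\le1/(4w)$. Since $we^{\tau\theta_0}\le1$ and $w\|m\|\le1$, Lemmas \ref{cheb} and \ref{carleman} give
\[
w\|R_U\|_*\le r(U):=C|U-1|^de^{-\tau\vartheta}+(C|U-1|)^{D+1}.
\]
By (F2), $\E r(U)^2\le Cp^{-d}e^{-2\tau\vartheta}+(CL/p)^{D+1}$. By A3, the last term is eventually below $w^A/p$ for every fixed $A$. Lemma \ref{two} now yields
\[
n^*\ge c\,p^de^{2\tau\vartheta}=p^d\,w^{-2\vartheta\{1-\zeta\gamma(J)\}/\theta_0+o(1)} .
\]
Let $\zeta\downarrow0$ and $\vartheta\uparrow\pi/2$, and then $q_1\downarrow\Delta^2$ and $a\downarrow v_-+\Delta^2$. This gives $n^*\ge p^dw^{-\kappa+o(1)}$.

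\medskip\noindent\emph{The term $pw^{-2}$ in (a).} By comparing volumes, the ball of radius $\Delta$ contains $2^p$ points $b$ that are $\Delta/2$-separated. Let $P_0$ be the law of one observation under the cloud $(v_+,4\Delta^2)$. Let $P_b$ be the law under $w\,\delta_{(b,v_+)}+(1-w)\,{\rm cloud}(v_+,4\Delta^2)$. With $S=v_++4U\Delta^2$, a Gaussian integral gives
\[
{\rm KL}(P_b\,\|\,P_0)\le\chi^2(P_b\,\|\,P_0)\le
w^2\,\E\bigg[\frac{S}{\sqrt{v_+(2S-v_+)}}\exp\Big\{\frac{(x^\top b)^2}{2S-v_+}\Big\}\bigg].
\]
Let $\xi$ be the cosine of the angle between $x$ and $b$, which is independent of $U$. The exponent is at most $p\xi^2/8$, and $pU\xi^2\sim\chi_1^2$. Jensen's inequality gives $\E e^{p\xi^2/8}\le\E e^{Z^2/8}<\infty$. So the divergence is at most $Cw^2$. By Fano's inequality, a uniformly chosen $b$ is identified with probability at most $(Cnw^2+\log2)/(p\log2)$.

For $n\le pw^{-2}$, the discretized mixtures are $\Delta$-separated with probability $1-o(1)$. This follows as in Lemma \ref{two}, using Anderson's inequality $P(\|\beta-b\|<\Delta)\le P(\|\beta\|<\Delta)$ for the distance to the atom. A resolving set is a single point within $\epsilon<\Delta/4$ of $b$, and so identifies $b$. Hence $n^*\ge cpw^{-2}$. This completes the proof of Theorem 1. \qed

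\section{Proof of Theorem 2}

Let $\mathcal B$ be the set of $F$ with $F(B_k)<(1-\epsilon)\omega_k$ for some $k$. Let $\Lambda_n(F)$ be the likelihood ratio of $F$ to the truth, and $\Pi_X$ the prior. Put $A_n=nw^{\kappa+\zeta/2}/p$. Since $K\le1/w$, the condition on $n$ gives $A_n/(Kp\log n)\to\infty$.

\medskip\noindent\emph{Tests.} Use the filter of Lemma \ref{filter}(i) with $d=1$ and $(b,t)=(\beta_k,\sigma_k^2)$, taking $\zeta/2$ for $\zeta$ and $\Sigma$ for $\hS$. Its window lies in $B_k$. Averaging (\ref{stat}) over $x'$ gives, with $r=y-x^\top\beta_k$, the statistic
\[
\int\cos(\sqrt{2u}\,r)\,\mu_0(du)+(p-x^\top\Sigma^{-1}x)\int\frac{\cos(\sqrt{2u}\,r)}{2u}\,\mu_1(du).
\]
Its sub-exponential norm is at most $CV$ under every $F$. Its mean is $\{1+o(1)\}\omega_k$ under the truth. If $F(B_k)<(1-\epsilon)\omega_k$, its mean is at most $\{1-\epsilon+o(1)\}\omega_k$ by (P1), whether or not $F$ is separated. Let $\varphi_n=1$ if its sample mean is below $(1-\epsilon/2)\omega_k$ for some $k$, and $\varphi_n=0$ otherwise. Bernstein's inequality gives
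\[
\E\varphi_n\le Ke^{-cA_n}\to0,\qquad\sup_{F\in\mathcal B}\E_F(1-\varphi_n)\le e^{-cA_n}.
\]

\medskip\noindent\emph{Numerator.} Let $\mathcal E$ be the event $(1-\frac1{2p})\Sigma\preceq\hS\preceq(1+\frac1{2p})\Sigma$. Its probability tends to one by (F1), because $n/p^3\to\infty$. On $\mathcal E$, the density $N_p(0,\sigma^2\hS^{-1})$ is at most twice the density $N_p(0,\sigma^2\{(1-\frac1{2p})\Sigma\}^{-1})$. The factors $Z_K$ cancel in the joint prior, $G\le1$, and $\lambda\le\sum_{j\ge1}Z_j\lambda^j/j!\le e^\lambda$. So on $\mathcal E$ the prior is bounded by a measure that does not depend on $X$ and has mass at most $e^{2\lambda}/\lambda$. By Fubini's theorem,
\[
\E\Big\{(1-\varphi_n)1_{\mathcal E}\int_{\mathcal B}\Lambda_n\,d\Pi_X\Big\}\le Ce^{-cA_n}.
\]

\medskip\noindent\emph{Denominator.} Let $\mathcal U$ consist of the $K$-component mixtures whose coefficients (in the metric $\hS$) and variances are within $1/n$ of the true ones, and whose weights are within $n^{-2}$ of the true ones. On $\mathcal E$, the repulsive factor is at least $G(\Delta^2/4)$ throughout $\mathcal U$. Each coefficient ball has normal probability at least $e^{-Cp\log n}$. The variances, the weights and the value of $K$ together contribute at least $e^{-CK\log n}$. Hence $\Pi_X(\mathcal U)\ge e^{-CKp\log n}$.

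Given $X$, the Kullback--Leibler divergence of the whole sample is at most $C$ on $\mathcal U$, as one sees by revealing the component labels. So $\E\{|\log\Lambda_n(F)|\mid X\}\le C$ on $\mathcal U$. The inequalities of Jensen and Markov then give, on $\mathcal E$,
\[
\int\Lambda_n\,d\Pi_X\ge\exp\{-CKp\log n-O_P(1)\}.
\]
Since $A_n/(Kp\log n)\to\infty$, the posterior probability of $\mathcal B$ tends to zero in probability. \qed

\end{document}
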